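\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}

\newtheorem{thm}{\indent Theorem}
\newtheorem{prop}{\indent Proposition}
\newtheorem{lem}{\indent Lemma}
\theoremstyle{remark}
\newtheorem*{band}{\indent Band test}

\newcommand{\nm}{{\sf N}}
\newcommand{\E}{{\sf E}}
\newcommand{\prob}{{\sf P}}
\newcommand{\Pol}{\mathscr{P}}
\newcommand{\fdr}{\mathrm{fdr}}
\newcommand{\eps}{\varepsilon}

\title{The price of an empirical null in large-scale multiple testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-groups model of Martin and Tokdar, the null is normal with unknown mean and variance, and the non-null effects have an unknown density with bounded support. We ask how closely a test that controls the false discovery proportion throughout this model can approach the Bayes oracle. Suppose that the z-scores are independent and that the effect density is bounded, continuous and positive inside its support, an interval around zero. With a known null, the smallest possible loss of power is asymptotic to an explicit constant times $\log\log n/\log n$. An unknown null multiplies this loss by at most $9/5$. The factor is exactly $1$ if the mass of the effects within distance $y$ of one endpoint is $\exp\{-o(y^{-1/4})\}$. It is exactly $9/5$ if the density vanishes at both endpoints like $\exp(-cy^{-\gamma})$ with $\gamma>1/4$, under an analyticity condition. A single test attains both bounds.
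\end{abstract}

\section{Introduction}
\label{S:intro}

A genome scan or an imaging study often ends with z-scores $Z_1,\ldots,Z_n$, from which the interesting cases must be selected. The two-groups model treats them as a sample from
\[ f(z)=pf_0(z)+(1-p)f_1(z), \]
where $p$ is the proportion of null cases. Following \citet{efron2004}, $f_0$ is commonly taken to be an \emph{empirical null} $\nm(\mu,\sigma^2)$ with unknown parameters. Some restriction on $f_1$ is then needed to tell the two groups apart.

\citet{mt} let $f_1$ be a mixture of shifts of $f_0$, where the shifts have a density with bounded support. They show that this identifies the null and its proportion, and they attribute the identification to the tails of $f$. In their simulations, a plug-in test based on predictive recursion comes close to the Bayes oracle. Two questions follow. How close to the oracle can any test come, if it must control its errors throughout the model? And do the tails carry so much information that estimating the null costs nothing?

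Existing theory addresses related questions at the level of rates. For the null parameters and the null proportion, \citet{jincai} give consistent estimators and \citet{caijin} give logarithmic minimax rates under smoothness conditions. \citet{kg} estimate the null under arbitrary shifts, \citet{wcg} give confidence intervals for its mean, and \citet{cv} study inference on the number of non-null cases with known and unknown variance. For bounded means, \citet{kotekal} obtains the minimax rate $\log\log n/\log n$ for $\sigma^2$. \citet{nguyen} recover the mass of an \emph{isolated} atom at rate $\exp(-c\log n/\log\log n)$, also when the variance is unknown. On the testing side, \citet{rv} show that, with arbitrary alternatives and an unknown normal null, the oracle Benjamini--Hochberg test can be mimicked uniformly only under sparsity. These results do not give the leading constant in the loss of power, and in the present model the cost of the empirical null appears only in that constant.

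In this paper we compute the constant. Suppose that the effect density $g$ is supported on $[-a,b]$, with $a,b>0$, and is bounded, continuous and positive inside. When the null is known, the best valid test performs like an oracle that has been given the inflated null proportion $p+\rho_n$, where
\begin{equation}
\label{eq:rho}
\rho_n=\frac{2\pi\sqrt{ab}\,(1-p)\,g(0)}{\ell_n},\qquad \ell_n=\frac{\log n}{\log\log n}.
\end{equation}
When the null is unknown, the inflation lies between $\rho_n$ and $\frac95\rho_n$, to first order, and both extremes occur. For $g(x)\propto\exp\{-(1-x^2/b^2)^{-\gamma}\}$, the inflation stays at $\rho_n$ if and only if $\gamma<1/4$, and it is $\frac95\rho_n$ for every $\gamma>1/4$. So the tails do pay for the empirical null, provided that the effect distribution ends abruptly enough. The bounds hold at each fixed parameter value satisfying the conditions, and the lower bounds apply to all valid tests.

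Several ingredients are known. Our test inverts a confidence band for the distribution function, as in \citet{donoho}, \citet{gw}, \citet{brennan} and \citet{iw}. The comparison of normal mixtures by moment matching is standard \citep{wuyang}. So is the description of the largest atom compatible with given moments by a polynomial extremal problem \citep{ks}, and \citet{lindsay} uses positivity of deconvolved moments to bound a normal variance. We also rely on a limit theorem of \citet{lubinsky} for orthogonal polynomials. To our knowledge, the sharp bounds on power, the factor $9/5$ and the transition at $1/4$ are new.

\section{Model specification}
\label{S:model}

Let $Z_i=\mu+X_i+\sigma\xi_i$, where all the $X_i$ and $\xi_i$ are independent, $\xi_i\sim\nm(0,1)$, and $X_i$ has distribution
\[ G=p\langle0\rangle+w(x)\,dx,\qquad w=(1-p)g. \]
Here $\langle0\rangle$ is the point mass at zero, and case $i$ is null when $X_i=0$. The parameter space $\Theta$ consists of all $\theta=(\mu,\sigma,p,g)$ with $\sigma>0$, $0<p<1$ and $g$ a density with bounded support. This is the model of \citet{mt}; their scaling factor $\tau$ and mixing density $\psi$ enter only through $g$. Subscripts indicate known parameters, so $\Theta_{\mu,\sigma}$ is the submodel with a known null. We write $F$ and $F_0$ for the marginal and null distributions, and also for their distribution functions.

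Tests must be valid throughout the model. Their power is evaluated at a fixed $\theta$ satisfying the following condition.
\begin{itemize}
\item[(A)] For some $a,b>0$, the density $g$ vanishes outside $[-a,b]$ and is bounded, continuous and positive on $(-a,b)$.
\end{itemize}
An endpoint of $[-a,b]$ is \emph{steep} if the $G$-probability of lying within $y$ of it is $\exp\{-o(y^{-1/4})\}$ as $y\downarrow0$. It is \emph{flat with exponent} $\gamma>0$ if $w=e^{-Q(y)}$ at small distances $y$ from it, where $Q$ extends analytically to a sector $\{0<|y|<y_*,\ |\arg y|<\varphi\}$ and $y^\gamma Q(y)$ has a finite positive limit as $y\to0$ in that sector.

The oracle thresholds the local false discovery rate $\fdr=pf_0/f$ \citep{suncai}. Under (A), the ratio $f/f_0$ is smooth, strictly convex and unbounded in both directions. So for $0<r<\max\fdr$, the set $A_r=\{\fdr\le r\}$ is the complement of a bounded interval, and $F(A_r)$ has a continuous positive derivative in $r$. Since $p\,dF_0(A_r)=r\,dF(A_r)$, the ratio $pF_0(A_r)/F(A_r)$, which is less than $r$, increases from $0$ to $p$ with a positive derivative.

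For $0<\alpha<p$, let $r$ be the threshold at which this ratio equals $\alpha$, and put $A(\alpha)=A_r$. The oracle's expected number of true discoveries per case, and its derivative, are
\begin{equation}
\label{eq:beta}
\beta(\alpha)=(1-\alpha)F\{A(\alpha)\},\qquad \beta'(\alpha)=\frac{1-r}{r-\alpha}F\{A(\alpha)\}.
\end{equation}

\section{Honest tests and their power}
\label{S:main}

Suppose that a test, possibly randomized, makes $R_n$ rejections, of which $V_n$ are false. A sequence of tests is \emph{honest} at level $\alpha$ over a parameter set if $\prob_\theta(V_n>\alpha R_n)\to0$ uniformly over that set. We measure the loss of power at $\theta$ by
\[ D_n=\frac{\beta(\alpha)-(R_n-V_n)/n}{\alpha\beta'(\alpha)\rho_n/p}. \]
An oracle that calibrates its threshold with $p+\kappa\rho_n$ in place of $p$ has $D_n\to\kappa$ in probability. One that knows $\theta$ can reject on $A(\alpha-n^{-1/3})$, which is honest at $\theta$ and gives $D_n\to0$.

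\begin{thm}
\label{thm:lower}
Let $\theta$ satisfy {\rm(A)} and let $0<\alpha<p$. Every sequence of tests that is honest at level $\alpha$ over $\Theta^*$ satisfies $D_n\ge\kappa-o_P(1)$ under $\theta$, in each of the following cases.
\begin{itemize}
\item[\rm(a)] $\Theta^*=\Theta_{\mu,\sigma}$ and $\kappa=1$.
\item[\rm(b)] $\Theta^*=\Theta_\mu$, both endpoints are flat with exponents greater than $1/4$, and $\kappa=9/5$.
\item[\rm(c)] $\Theta^*=\Theta_\mu$, both endpoints are flat with exponents at least $1/4$, and $\kappa$ is some constant greater than $1$ that depends on $\theta$.
\end{itemize}
In the same cases, tests whose false discovery rate is at most $\alpha$ throughout $\Theta^*$ have false discovery rate at most $\alpha\{1-(\kappa-o(1))\rho_n/p\}$ at $\theta$.
\end{thm}

These bounds apply in particular to tests that are honest over all of $\Theta$. To match them, we guard against every parameter value that fits the data. A tilde marks quantities belonging to a second parameter $\tilde\theta$.

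\begin{band}
Let $\hat F_n$ be the empirical distribution and $\eps_n=(\log n/n)^{1/2}$. Define
\[ \mathscr C_n=\{\tilde\theta\in\Theta:\|\tilde F-\hat F_n\|_\infty<\eps_n\},\qquad U_n(A)=3\eps_n+\sup_{\tilde\theta\in\mathscr C_n}\tilde p\tilde F_0(A). \]
Among complements $A$ of bounded intervals with $U_n(A)\le\alpha\hat F_n(A)$, choose one, $\hat A$, that contains the most z-scores, and reject those cases. Reject nothing if there is no such $A$ or if $\mathscr C_n$ is empty.
\end{band}

For measurability, the parameters and intervals may be restricted to countable dense sets. This affects none of the arguments.

\begin{thm}
\label{thm:upper}
The band test satisfies $\prob_\theta(V_n>\alpha R_n)\le4/n^2$ for every $n$ and every $\theta\in\Theta$. If $\theta$ satisfies {\rm(A)} and $0<\alpha<p$, then under $\theta$:
\begin{itemize}
\item[\rm(a)] $D_n\le9/5+o_P(1)$;
\item[\rm(b)] $D_n\le1+o_P(1)$ if at least one endpoint is steep;
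\item[\rm(c)] the version of the test with $\Theta_\sigma$ in place of $\Theta$ is honest over $\Theta_\sigma$ and has $D_n\le1+o_P(1)$.
\end{itemize}
\end{thm}

Thus the band test has $D_n\to1$ with one steep endpoint, and $D_n\to9/5$ with two flat endpoints of exponents above $1/4$. It is optimal in both situations without knowing which one holds. By part (c), any extra cost of the empirical null is due to its variance. Both theorems are proved in Appendix~D.

\section{Mixture models and moments}
\label{S:moments}

The theorems rest on two statements about how far $p$ can be raised without visibly changing $F$. Everything is equivariant under affine changes of the z-scale, so in this section and in the appendices we take $\mu=0$ and $\sigma=1$, and write $s=\tilde\sigma^2-1$. The dependence of $\tilde\theta$ on $n$ is suppressed.

\begin{prop}
\label{prop:lower}
In each case of Theorem~\ref{thm:lower}, and for each $0<\kappa_0<\kappa$, there are $c>0$ and a sequence $\tilde\theta\in\Theta^*$ such that, for large $n$,
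\[ \tilde p=p+\kappa_0\rho_n,\qquad 0\le s=O(\ell_n^{-3}),\qquad \int(\tilde f-f)^2/f\le n^{-1-c}. \]
\end{prop}

\begin{prop}
\label{prop:upper}
Assume {\rm(A)}, and let $\tilde\theta\in\Theta$ be any sequence with $\|\tilde F-F\|_\infty\le2\eps_n$.
\begin{itemize}
\item[\rm(i)] If $\liminf\tilde p>0$, then $\tilde\mu\to0$ and $s\to0$.
\item[\rm(ii)] If $\liminf\tilde p\ge p$, then $|\tilde\mu|+|s|^{1/2}=o(1/\ell_n)$.
\item[\rm(iii)] Always $\tilde p\le p+\{9/5+o(1)\}\rho_n$. If an endpoint is steep, or if $s\equiv0$, then $9/5$ can be replaced by $1$.
\end{itemize}
\end{prop}

The proofs are in Appendices~B and~C. They show that the data determine about $\ell_n$ moments of $G$, and they use nonnegative polynomials to bound an atom given these moments. The constants come from the next lemma, where $\Pol_m$ denotes the real polynomials of degree at most $m$.

\begin{lem}
\label{lem:form}
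Let $v$ be a bounded weight on $[-a',b']$, with $a',b'>0$, that is positive almost everywhere and is continuous and positive near $0$. Put $\omega=m/\sqrt{a'b'}$ and $\lambda=\pi v(0)/\omega$. Call $(S(0),S'(0)/\omega,S''(0)/\omega^2)$ the jet of $S\in\Pol_m$. As $m\to\infty$, the minimum of $\int S^2v$ over $S\in\Pol_m$ with jet $u=(u_0,u_1,u_2)$ is $\{1+o(1)\}\lambda q(u)$, uniformly in $u$, where
\begin{align}
q(u)&=u_0^2+3u_1^2+\tfrac54(u_0+3u_2)^2 \label{eq:q1}\\
&=\tfrac95u_0^2+3(u_1^2+u_0u_2)+\tfrac9{20}(u_0+5u_2)^2. \label{eq:q2}
\end{align}
\end{lem}

\begin{proof}
Let $S_0,S_1,\ldots$ be the orthonormal polynomials of $v$. The minimum is $u^\top K^{-1}u$, where $K_{ij}=\omega^{-i-j}\sum_{l\le m}S_l^{(i)}(0)S_l^{(j)}(0)$ for $0\le i,j\le2$. Corollary~1.3 of \citet{lubinsky} applies to weights with the stated properties. After an affine change of variable, it says that $\lambda K_{ij}$ tends to $(-1)^{(i-j)/2}/(i+j+1)$ for even $i+j$ and to zero for odd $i+j$.\footnote{The arXiv version prints the sign as $(-1)^{(i+j)/2}$. Here this matters only for $K_{11}$, which is a sum of squares.} Inverting the limit matrix gives \eqref{eq:q1}, and \eqref{eq:q2} follows by expansion.
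\end{proof}

By \eqref{eq:q1}, a nonnegative polynomial $P\in\Pol_{2m}$ with $P(0)=1$ has $\int Pv$ at least about $\lambda$. For $v=w$ and $2m=\ell_n$ this is $\rho_n$. A small change in the null variance acts on the atom through $P''(0)$, so a polynomial that is insensitive to it must have $P''(0)=0$. The middle term of \eqref{eq:q2} is proportional to $(S^2)''(0)$, and so this constraint raises the minimum to $\frac95\lambda$. The corresponding change in the variance has order $\ell_n^{-3}$. A steep endpoint reveals a change of that size, and sufficiently flat endpoints hide it.

\section{Examples}
\label{S:examples}

\subsection{The transition}

If $g$ is uniform on $[-b,b]$, both endpoints are steep and $\rho_n=\pi(1-p)/\ell_n$, whatever the values of $b$ and $\sigma$. To first order, the band test then loses no more than the best honest test that knows the null. The same holds under (A) whenever $g$ vanishes like a power at one endpoint.

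Now let $g(x)\propto\exp\{-(1-x^2/b^2)^{-\gamma}\}$ on $(-b,b)$. Both endpoints are flat with exponent $\gamma$, and for $\gamma<1/4$ they are also steep. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the optimal limit of $D_n$ is $1$ for every $\gamma$ if the null is known. If it is unknown, the optimal limit is $1$ for $\gamma<1/4$ and $9/5$ for $\gamma>1/4$. At $\gamma=1/4$ the lower bound already exceeds $1$. Hence $o(y^{-1/4})$ cannot be replaced by $O(y^{-1/4})$ in the definition of a steep endpoint.

\subsection{Confidence bounds for the null proportion}

The statistic $\hat p_n=\sup\{\tilde p:\tilde\theta\in\mathscr C_n\}$ is an upper confidence bound for $p$ with coverage at least $1-2/n^2$. Under (A), Proposition~\ref{prop:upper} bounds $(\hat p_n-p)/\rho_n$ by $9/5+o_P(1)$, and by $1+o_P(1)$ if an endpoint is steep. Conversely, an upper bound with coverage $1-\delta$ over $\Theta^*$ must cover the $\tilde p$ of Proposition~\ref{prop:lower}. Under $\theta$ it is therefore at least $p+\kappa_0\rho_n$ with probability at least $1-\delta-o(1)$. So the same constants govern this problem at every fixed confidence level.

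\section{Discussion}
\label{S:discuss}

Theorem~\ref{thm:lower} limits what any refinement of the procedure of \citet{mt} can achieve. Under (A), a test that approaches the oracle faster than $\log\log n/\log n$ at even one parameter value cannot be honest over their model. Theorem~\ref{thm:upper} supports their emphasis on tails, since one steep endpoint is worth as much as knowing the null.

We have not found the exact factor at $\gamma=1/4$. For densities satisfying (A) that are covered by neither endpoint condition, we have only the bounds $1$ and $9/5$. Effects bounded away from zero, as in the designs C2 and C4 of \citet{mt}, fall outside (A), and the results of \citet{nguyen} suggest a much smaller loss there. Finally, $\ell_n$ is only about $5$ at $n=10^6$, so \eqref{eq:rho} should not be read as a numerical approximation. The band test serves to show that the bounds are sharp, and we have not studied its computation.

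\appendix

\section{Polynomial inequalities}

Write $\|P\|_J=\sup_J|P|$. Let $I$ and $J$ be compact intervals, with $I$ in the interior of $J$. For $P\in\Pol_k$, $x\in I$, complex $z$ and $j\ge1$,
\begin{gather}
|P(z)|\le e^{Ck\sqrt{{\rm dist}(z,J)}}\|P\|_J,\qquad \|P\|_J\le Ck^2\int_J|P|, \label{eq:edge}\\
|P(x+z)|\le Cke^{Ck|z|}\int_J|P|, \label{eq:bulk}\\
\|P^{(j)}\|_I\le(Ck\sqrt j)^j\|P\|_J,\qquad \int_I|P^{(j)}|\le(Ck\sqrt j)^j\int_J|P|. \label{eq:deriv}
\end{gather}
The constants depend only on the intervals, and in \eqref{eq:edge} only on a lower bound for the length of $J$. The first two lines follow from the Bernstein--Walsh inequality and from the Markov and Bernstein inequalities applied to an antiderivative of $P$. For \eqref{eq:deriv}, use the inequality $\|\sqrt{1-x^2}P'\|\le Ck\|P\|$, valid in $L^1[-1,1]$ and $L^\infty[-1,1]$ \citep[Chapter~8]{dt}, on $j$ nested intervals with gaps of order $1/j$.

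For real $s$ define the heat operator on $\Pol_k$ by
\[ H_sP(x)=\sum_{j\ge0}\frac{(s/2)^j}{j!}P^{(2j)}(x)=\E P(x+\sqrt s\,\xi),\qquad \xi\sim\nm(0,1), \]
where $\sqrt s$ is imaginary if $s<0$. Then $H_sH_t=H_{s+t}$. Suppose that $0\in I$ and that $\zeta=k(|h|+|s|^{1/2})\to0$. Since $|\E(h+\sqrt s\,\xi)^j|\le(\zeta\sqrt j/k)^j$, Taylor's formula and \eqref{eq:deriv} give
\begin{gather}
\int_I|H_sP(x+h)-P(x)|\,dx\le C\zeta\int_J|P|, \label{eq:L1}\\
H_sP(h)=P(0)+hP'(0)+\tfrac12(h^2+s)P''(0)+O(\zeta^3)\|P\|_J. \label{eq:taylor}
\end{gather}

\section{Proof of Proposition~\ref{prop:lower}}

The main step shows that a density with flat endpoints can be deconvolved slightly without losing positivity, as far as polynomials can detect.

\begin{lem}
\label{lem:flat}
Assume {\rm(A)}, with both endpoints flat of exponents at least $1/4$. There is $c_*\in(0,\infty]$, infinite if both exponents exceed $1/4$, with the following property. If $sk^3$ has a limit in $(0,c_*)$ as $k\to\infty$, and $I\subset(-a,b)$ is a compact interval, then
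\[ \int(H_{-s}P)w\ge\{1-o(1)\}\int_IPw \]
uniformly over $P\in\Pol_k$ that are nonnegative on $[-a,b]$.
\end{lem}

\begin{proof}
Work near one endpoint, using the distance $y$ from it as the coordinate. Let $Q_0(y)=cy^{-\gamma}$ be the leading term of $Q$. Fix $\epsilon$ and $y_0<\min(a,b)/2$ so small that $Q$ is analytic and $|Q(z)/Q_0(y)-1|\le1/2$ whenever $0<y\le y_0$ and $|z-y|\le4\epsilon y$. We claim that, for each fixed $0<\eta<y_0/2$,
\begin{equation}
\label{eq:claim}
\int_0^{y_0}(H_{-s}P)e^{-Q}\ge\int_\eta^{y_0}Pe^{-Q}-o(1)\int_\eta^{2y_0}P.
\end{equation}
The lemma follows by using \eqref{eq:claim} at both ends and \eqref{eq:L1} on $[-a+y_0,b-y_0]$. Indeed, $w$ is bounded below on $[-a+\eta,b-\eta]$, and this interval contains $I$ for small $\eta$.

\emph{Choice of scale.} Let $\delta>0$ be a small constant that depends only on $Q$, $\epsilon$ and $y_0$. The constants $C$ below do not depend on $\delta$. Define $y_k$ and $L=Q_0(y_k)$ by $k\sqrt{y_k}=\delta L$. Then $L$ grows like a positive power of $k$, and $L/y_k^2$ is a constant multiple of $k^{(2\gamma+4)/(2\gamma+1)}$. This exponent equals $3$ at $\gamma=1/4$ and is smaller for larger $\gamma$. So $c_*$ can be chosen as stated, in such a way that for large $k$
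\begin{equation}
\label{eq:scale}
k\sqrt{y_k}=\delta L,\qquad sL\le\delta y_k^2.
\end{equation}
Put $t_k=\epsilon y_k$ and $M=\|P\|_{[0,y_0]}$. For small $\delta$ we have $t_k^2/(4s)\ge2L$.

\emph{Moving the operator to the weight.} With $\phi_s$ the $\nm(0,s)$ density, the left side of \eqref{eq:claim} is
\[ \int\phi_s(t)\int_0^{y_0}P(y+it)e^{-Q(y)}\,dy\,dt. \]
By \eqref{eq:edge} and \eqref{eq:scale}, for small $\delta$, the quantity $|P(y+it)|$ is at most $Me^{t^2/(4s)}$ when $|t|>t_k$ and at most $Me^{L/6}$ when $|t|\le t_k$. Hence the region $|t|>t_k$ contributes $O(Me^{-2L})$, and the region $|t|\le t_k$, $y<y_k$ contributes $O(Me^{-L/3})$.

In the remaining region, move the segment $[y_k,y_0]$ by $-it$, using Cauchy's theorem. The vertical side at $y_k$ contributes $O(Me^{-L/3})$. By \eqref{eq:bulk}, the side at $y_0$ contributes at most $Ck|t|e^{Ck|t|}\int_{y_0/2}^{2y_0}P$. Its integral against $\phi_s$ is $o(1)\int_\eta^{2y_0}P$, because $k\sqrt s\to0$. So the left side of \eqref{eq:claim} equals
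\begin{equation}
\label{eq:moved}
\int_{y_k}^{y_0}PW+O(Me^{-L/3})+o(1)\int_\eta^{2y_0}P,\qquad W(x)=\int_{-t_k}^{t_k}e^{-Q(x+it)}\phi_s(t)\,dt.
\end{equation}
The function $W$ is real, and $W\to e^{-Q}$ uniformly on $[\eta,y_0]$.

\emph{Positivity of $W$.} Fix $x\in[y_k,y_0]$ and write
\[ W(x)=\frac1{i\sqrt{2\pi s}}\int_{x-it_k}^{x+it_k}e^{\Phi(z)}\,dz,\qquad \Phi(z)=\frac{(z-x)^2}{2s}-Q(z). \]
On the disc $|z-x|\le2t_k$, Cauchy's estimates and \eqref{eq:scale} give $s|Q'|\le C\delta y_k\le t_k/2$ and $s|Q''|\le C\delta$. So $\Phi'$ has a real zero $x_*$ with $|x_*-x|\le t_k/2$. Move the segment horizontally so that it passes through $x_*$. On the horizontal sides ${\rm Re}\,\Phi\le-3t_k^2/(8s)$, so they contribute $O(e^{-2L})$. On the new segment,
\[ |\Phi(x_*+it)-\Phi(x_*)+t^2/(2s)|\le C\delta t^2/s. \]
Its contribution therefore differs from $e^{\Phi(x_*)}$ by at most $\{C\delta+o(1)\}e^{\Phi(x_*)}$. Since $\Phi(x_*)\ge-\frac32Q_0(x)\ge-\frac32L$, we obtain, for small $\delta$ and large $k$,
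\[ W(x)\ge\tfrac12e^{-3Q_0(x)/2}\qquad\text{on }[y_k,y_0]. \]

\emph{Absorbing the error.} Let $K=6^{1/\gamma}$, so that $W\ge\frac12e^{-L/4}$ on $[Ky_k,y_0]$. Applying \eqref{eq:edge} to that interval gives
\[ M\le Ck^2e^{C\delta L}\int_{Ky_k}^{y_0}P\le Ck^2e^{(1/4+C\delta)L}\int_{y_k}^{y_0}PW. \]
For small $\delta$, the term $Me^{-L/3}$ in \eqref{eq:moved} is thus $o(1)\int_{y_k}^{y_0}PW$. Since $PW\ge0$, we may then discard the integral over $[y_k,\eta]$, and \eqref{eq:claim} follows.
\end{proof}

We now construct $\tilde\theta$. Fix a small $\eta>0$, and put $m=\lceil(1+\eta)\ell_n/2\rceil$, $k=2m$ and $I=[-a+\eta,b-\eta]$. Let $\omega$ and $\lambda$ be as in Lemma~\ref{lem:form} for the weight $w$ on $I$. The ratio $\lambda/\rho_n$ has a limit, which tends to $1$ as $\eta\to0$.

Let $P\in\Pol_k$ be nonnegative on $[-a,b]$. By Luk\'acs's theorem \citep[Theorem~1.21.1]{szego}, $P=S_1^2+\Pi S_2^2$ with $S_1,S_2\in\Pol_m$ and $\Pi(x)=(x+a)(b-x)/(ab)$. If $u$ and $\bar u$ are the jets of $S_1$ and $S_2$, then $P(0)=u_0^2+\bar u_0^2$ and
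\[ P''(0)/(2\omega^2)=u_1^2+u_0u_2+\bar u_1^2+\bar u_0\bar u_2+O(|\bar u|^2/\omega). \]
The error term is $o\{q(\bar u)\}$, because $q$ is positive definite. Apply Lemma~\ref{lem:form} to the weights $w$ and $\Pi w$ on $I$, and take a convex combination of \eqref{eq:q1} and \eqref{eq:q2}. For $0\le t\le1$ this gives, uniformly in $P$,
\begin{equation}
\label{eq:key}
\lambda\Bigl\{\Bigl(1+\frac{4t}5\Bigr)P(0)+\frac{3t}{2\omega^2}P''(0)\Bigr\}\le\{1+o(1)\}\int_IPw.
\end{equation}

Put $s=3(1-\eta)t\lambda/(p\omega^2)$. Then $sk^3$ is constant and at most $24\pi t\,w(0)(ab)^{3/2}/p$. Take $t=0$ in case (a) and $t=1$ in case (b). In case (c), take $t>0$ so small that this bound is less than $c_*$. In all cases $\kappa=1+4t/5$, and for small $\eta$ we have $\kappa_0\rho_n\le(1-\eta)\kappa\lambda$ eventually.

With $\tilde p=p+\kappa_0\rho_n$, define the linear functional
\[ \Lambda(P)=\int H_{-s}P\,dG-\tilde pP(0),\qquad P\in\Pol_k. \]
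For $P$ nonnegative on $[-a,b]$, \eqref{eq:taylor} and \eqref{eq:bulk} give $H_{-s}P(0)=P(0)-\frac s2P''(0)+O(k^{-1/2})\int_IP$. Using Lemma~\ref{lem:flat} when $t>0$, and then \eqref{eq:key}, we find that for large $n$
\[ \Lambda(P)\ge\{1-o(1)\}\int_IPw-\frac{ps}2P''(0)-\kappa_0\rho_nP(0)\ge\{\eta-o(1)\}\int_IPw\ge0. \]
A functional with this positivity property is integration against a nonnegative measure $\nu$ on $[-a,b]$ \citep[Chapter~II]{ks}. The mass of $\nu$ is $\Lambda(1)=1-\tilde p$.

Put $\tilde G=\tilde p\langle0\rangle+\nu$. Then $\int H_sP\,d\tilde G=\int P\,dG$ on $\Pol_k$. So the moments $\tilde m_j$ of $\tilde G*\nm(0,s)$ equal the moments $m_j$ of $G$ for $j\le k$. For every $j$, both are at most $(a+b+\sqrt{sj})^j$ in absolute value. Let $\tilde f$ be the density of $\tilde G*\nm(0,1+s)$. Since $f\ge pf_0$, expansion in Hermite polynomials gives
\[ \int\frac{(\tilde f-f)^2}f\le\frac1p\sum_{j>k}\frac{(\tilde m_j-m_j)^2}{j!}\le\sum_{j>k}(C/k)^j=n^{-1-\eta+o(1)}. \]
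Finally, convolve $\nu$ with a uniform distribution on a sufficiently short interval around zero. It then has the form $(1-\tilde p)\tilde g(x)\,dx$, with $\tilde g$ of bounded support. By dominated convergence, the left side remains below $n^{-1-\eta/2}$. \qed

\section{Proof of Proposition~\ref{prop:upper}}

\emph{Part (i).} Let $\Gamma$ be the law of $\tilde\mu+X_1$ under $\tilde\theta$, so that $\tilde F=\Gamma*\nm(0,\tilde\sigma^2)$. Since $\tilde F\ge\tilde p\,\nm(\tilde\mu,\tilde\sigma^2)$ as measures, $\tilde\mu$ and $\tilde\sigma$ are bounded. Since
\begin{equation}
\label{eq:tight}
\Gamma(|x|>B)\le2\tilde F(|z|>B)\qquad\text{for all }B>0,
\end{equation}
the sequence $\Gamma$ is tight. Any subsequential limit satisfies $\Gamma_\infty*\nm(0,\sigma_\infty^2)=G*\nm(0,1)$, and $\Gamma_\infty$ has an atom at $\mu_\infty$. If $\sigma_\infty\ne1$, one of $\Gamma_\infty$ and $G$ would be a normal convolution of the other, and so would have no atom. Hence $\sigma_\infty=1$, $\Gamma_\infty=G$ and $\mu_\infty=0$. This proves (i). It also shows that $\Gamma\to G$ weakly and that $\limsup\tilde p\le p$.

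For (iii) it suffices to consider subsequences with $\tilde p\ge p$. So from now on we may assume that $\tilde p\to p$.

\emph{Comparison of moments.} Fix a small $\eta>0$, and put $m=\lfloor(1-\eta)\ell_n/2\rfloor$, $k=2m$ and $b_n=a+b+\sqrt{\log n}$. By \eqref{eq:tight}, $\Gamma$ has mass $O(\eps_n)$ outside $[-b_n,b_n]$. Move this mass to $b_n$, keeping the names $\Gamma$ and $\tilde F$. The atom at $\tilde\mu$ and the weak limit are unchanged. Now $|\tilde F(z)-F(z)|$ is at most $C\eps_n$ everywhere, and at most $e^{-z^2/16}\le n^{-1}e^{-z^2/32}$ for $|z|>6b_n$.

For $j\le k$ and $|t|\le1$, the derivative of $H_{t-1}z^j$ is bounded by $k(|z|+\sqrt{2k})^k$. Integration by parts therefore gives
\[ \Bigl|\int H_{t-1}z^j\,d(\tilde F-F)\Bigr|\le k\eps_n(Cb_n)^{k+1}+kn^{-1}(C\sqrt k)^{k+1}\le n^{-\eta/2+o(1)}. \]
By \eqref{eq:edge} and Cauchy's estimates, the absolute values of the coefficients of $P\in\Pol_k$ sum to at most $C^k\|P\|_{[-a,b]}$. Since $C^k=n^{o(1)}$, it follows that
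\begin{equation}
\label{eq:mom}
\int H_{s+t}P\,d\Gamma=\int H_tP\,dG+O(n^{-\eta/3})
\end{equation}
whenever $|t|\le1$, $P\in\Pol_k$ and $\|P\|_{[-a,b]}\le e^{O(k)}$.

\emph{Part (ii).} Let $s_+$ and $s_-$ be the positive and negative parts of $s$. With $t=s_-$, \eqref{eq:mom} compares $\Gamma*\nm(0,s_+)$ and $G*\nm(0,s_-)$. One of these, $\Gamma_1$, has an atom of mass $p+o(1)$ at a point $x_1$. The other is $\Gamma_2=\{p+o(1)\}\nm(x_2,|s|)+\nu_n$, where $\{x_1,x_2\}=\{0,\tilde\mu\}$ and $\nu_n\to w(x)\,dx$ weakly.

Let $j$ be the largest odd integer not exceeding $\min(m,1/|s|)$, so that $j\to\infty$. Put $B=4(a+b+2)$ and
\[ P(x)=\Bigl\{\frac{T_j(x/B)}{jx/B}\Bigr\}^2, \]
where $T_j$ is the Chebyshev polynomial. Then $P(x)\le\min\{1,B^2/(jx)^2\}$ for $|x|\le B$, and $P(x)\le(2x/B)^{2j}$ otherwise. The integral of $(x-x_1)^{2j}$ against $G*\nm(0,s_-)$ is eventually at most $(a+b+2)^{2j}$. By \eqref{eq:mom}, the same bound holds for $\Gamma_2$ up to $o(1)$. So the region $|x-x_1|>B$ contributes $o(1)$ to $\int P(x-x_1)\,d\Gamma_2$. On the remaining region $\nu_n$ contributes $o(1)$, because its limit has no atom. With $Y\sim\nm(x_2-x_1,|s|)$, \eqref{eq:mom} now gives
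\[ p-o(1)\le\int P(x-x_1)\,d\Gamma_1\le p\,\E\{P(Y);|Y|\le B\}+o(1). \]
Since $P(y/j)\to\{\sin(y/B)/(y/B)\}^2$ locally uniformly, this and the bound on $P$ force $jY\to0$ in probability. That is, $j(|\tilde\mu|+|s|^{1/2})\to0$. If $1/|s|<m$ along a subsequence, then $j|s|^{1/2}\to\infty$ there. Hence $j\ge m-1$ eventually, which proves (ii).

\emph{Part (iii): the factor $9/5$.} Apply Lemma~\ref{lem:form} to $v=w+\eta$ on $J=[-a-\eta,b+\eta]$. Again the limit of $\lambda/\rho_n$ tends to $1$ as $\eta\to0$. Let $P$ be a sum of squares of one or two minimizers with bounded jets, such that $P(0)=1$. Then $\int_JP=O(1/k)$, and by \eqref{eq:bulk} $P$ is bounded on compact subsets of the interior of $J$.

By (ii), $\zeta=k(|\tilde\mu|+|s|^{1/2})\to0$. Since $P\ge0$, we have $\tilde p\le\int P(x-\tilde\mu)\,d\Gamma$. Using \eqref{eq:mom} with $t=-s$, and then \eqref{eq:L1} and \eqref{eq:taylor}, we get
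\begin{equation}
\label{eq:dual}
\tilde p-p\le\int_JPv+p\bigl\{-\tilde\mu P'(0)+\tfrac12(\tilde\mu^2-s)P''(0)\bigr\}+O(\zeta^3)+o(1/k).
\end{equation}
Choose the two jets
\[ (1,\ \eta_1,\ -\tfrac15+\eta_2-\eta_1^2)\qquad\text{and}\qquad(0,\ 5^{-1/2},\ 0), \]
where $\eta_1,\eta_2\in\{-\eta,\eta\}$ have the signs of $\tilde\mu$ and $s-\tilde\mu^2$, respectively. Then $P'(0)=2\omega\eta_1$ and $P''(0)=2\omega^2\eta_2$. For large $n$, the term in braces in \eqref{eq:dual} is
\[ -2\eta\omega|\tilde\mu|-\eta\omega^2|s-\tilde\mu^2|\le-\eta\omega^2(\tilde\mu^2+|s|), \]
which absorbs $O(\zeta^3)$. The values of $q$ at the two jets are $6/5+O(\eta)$ and $3/5$. So $\tilde p-p\le\{9/5+O(\eta)+o(1)\}\lambda$, and we let $\eta\to0$.

\emph{Part (iii): the factor $1$.} Now use the single jet $(1,0,-1/3)$, for which $q=1$. The term in braces becomes $\frac23\omega^2s_+-\frac13\omega^2(\tilde\mu^2+|s|)$, so
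\[ \tilde p-p\le\{1+o(1)\}\lambda+\tfrac23\omega^2s_+. \]
It remains to show that $s_+=o(k^{-3})$ when an endpoint, say $b$, is steep.

Suppose that $s>0$ and put $\Gamma^s=\Gamma*\nm(0,s)$. With $t=0$, \eqref{eq:mom} compares $\Gamma^s$ and $G$. Fix $\epsilon>0$, and let
\[ y=\epsilon k^{-4/3},\qquad L=k\sqrt y=\epsilon^{3/4}y^{-1/4}. \]
Steepness gives $G[b-y,b]=e^{-o(L)}$. The constants below depend only on $a$ and $b$. We use the bounds $\frac12e^{j\sqrt x}\le T_j(1+x)\le e^{j\sqrt{2x}}$ for $0\le x\le1$.

Let $S$ be the Chebyshev polynomial of degree $\lfloor k/4\rfloor-1$, transferred to $[-a,b-2y]$, and put $P(x)=(x-b+2y)S(x)^2$. Then $P^2\in\Pol_k$, $\|P\|_{[-a,b]}\le e^{CL}$ for large $n$, and
\[ \int P\,dG\ge-(a+b)+\tfrac14ye^{cL}G[b-y,b]\to\infty. \]
Since $P\le0$ to the left of $b-2y$, \eqref{eq:mom} and the Cauchy--Schwarz inequality give $1\le\Gamma^s(b-2y,\infty)\int P^2\,d\Gamma^s$. Hence
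\[ \Gamma^s(b-2y,\infty)\ge e^{-C_1L}. \]
On the other hand, the square of the Chebyshev polynomial of degree $m$ for $[-a,b]$ has $\Gamma^s$-integral at most $2$. So, for a large enough constant $K$,
\[ \Gamma^s(b+Ky,\infty)\le8e^{-c\sqrt KL}\le e^{-(2C_1+1)L}. \]
The likelihood ratio of $\nm(h,s)$ to $\nm(0,s)$ has second moment $e^{h^2/s}$. By the Cauchy--Schwarz inequality, $\Gamma^s(x-h,\infty)^2\le e^{h^2/s}\,\Gamma^s(x,\infty)$. Taking $x=b+Ky$ and $h=(K+2)y$ gives $h^2/s\ge L$, that is,
\[ s\le(K+2)^2\epsilon^{3/2}k^{-3} \]
for large $n$. Since $\epsilon$ is arbitrary, $s_+=o(k^{-3})$. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\tilde\theta$ from Proposition~\ref{prop:lower}. The laws of the data under $\theta$ and $\tilde\theta$ are within $n^{-c/2}$ in total variation. Also $M_n=\max_i|\tilde f(Z_i)/f(Z_i)-1|$ satisfies $\E_\theta M_n\le n^{-c/2}=o(\rho_n)$. Put
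\[ t_n=\tilde p/(p\tilde\sigma)=1+\{\kappa_0+o(1)\}\rho_n/p. \]
Since $\tilde\sigma\ge1$, we have $\tilde p\tilde f_0\ge t_npf_0$, and so $t_n\fdr(Z_i)\le\widetilde{\fdr}(Z_i)+M_n$. Let $W_n$ and $\tilde W_n$ be the sums of $\fdr(Z_i)$ and $\widetilde{\fdr}(Z_i)$ over the rejected cases. Then
\begin{equation}
\label{eq:W}
t_nW_n\le\tilde W_n+M_nR_n.
\end{equation}
Given the data and any randomization, $V_n$ is a sum of independent Bernoulli variables. Its mean is $W_n$ under $\theta$ and $\tilde W_n$ under $\tilde\theta$. Dividing \eqref{eq:W} by $\max(R_n,1)$ and taking expectations gives $t_n{\rm FDR}_\theta\le{\rm FDR}_{\tilde\theta}+2n^{-c/2}$. Letting $\kappa_0\uparrow\kappa$ proves the last assertion.

For honest tests, Chebyshev's inequality shows that $\tilde W_n\le\alpha R_n+n^{2/3}$ with probability tending to one under $\tilde\theta$. This event depends only on the data and the randomization, so the same holds under $\theta$. With $\alpha_n=\alpha/t_n$, \eqref{eq:W} gives $W_n\le\alpha_nR_n+o_P(n\rho_n)$. With $r$ the oracle threshold, we also have
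\[ rR_n-W_n\le\sum_{i=1}^n\{r-\fdr(Z_i)\}_+=nd+O_P(\sqrt n),\qquad d=(r-\alpha)F\{A(\alpha)\}. \]
Together these imply $(r-\alpha_n)R_n\le nd+o_P(n\rho_n)$. Since $R_n-V_n=(1-r)R_n+(rR_n-W_n)+O_P(\sqrt n)$, we conclude from \eqref{eq:beta} that
\[ \frac{R_n-V_n}n\le d\,\frac{1-\alpha_n}{r-\alpha_n}+o_P(\rho_n)=\beta(\alpha)-\beta'(\alpha)(\alpha-\alpha_n)+o_P(\rho_n). \]
Thus $D_n\ge\kappa_0-o_P(1)$ for every $\kappa_0<\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
An empirical distribution function is uniformly within $\eps_n$ of its mean with probability at least $1-2/n^2$ \citep{massart}. Apply this to the $Z_i$, and to the variables that equal $Z_i$ for null cases and $+\infty$ otherwise. Outside an event of probability at most $4/n^2$, we have $\theta\in\mathscr C_n$, and each complement $A$ of an interval contains at most $n\{pF_0(A)+3\eps_n\}$ null z-scores. If anything is rejected, then $V_n/n\le U_n(\hat A)\le\alpha R_n/n$. This proves validity, also for the version based on $\Theta_\sigma$.

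Now assume (A) and work on the same event. Proposition~\ref{prop:upper} applies to every sequence of members of $\mathscr C_n$, so the following estimates are uniform on that event. By part (iii),
\[ p\le\hat p_n=\sup_{\mathscr C_n}\tilde p\le p+\{\kappa+o(1)\}\rho_n, \]
with $\kappa=9/5$ in (a) and $\kappa=1$ in (b) and (c). By part (ii), members with $\tilde p\ge p-o(1)$ have $\tilde F_0$ within $o(\rho_n)$ of $F_0$ in total variation. Taking $\tilde p$ close to $\hat p_n$ gives
\begin{equation}
\label{eq:U}
U_n(A)\ge\hat p_nF_0(A)-o(\rho_n)\qquad\text{uniformly in }A.
\end{equation}
Next suppose that $F_0(A)$ stays bounded away from zero. Only members with $\tilde p\tilde F_0(A)\ge pF_0(A)$ matter in $U_n(A)$. For these, $\tilde p$ is bounded away from zero, so part (i) gives $\tilde F_0(A)-F_0(A)\to0$ and hence $\tilde p\ge p-o(1)$. Therefore $U_n(A)\le\hat p_nF_0(A)+o(\rho_n)$ for such $A$.

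Put $\hat\alpha=\alpha p/\hat p_n$. For each fixed $\eta>0$, the region $A=A(\hat\alpha-\eta\rho_n)$ eventually satisfies
\[ U_n(A)\le(\alpha-\eta\rho_n)F(A)+o(\rho_n)\le\alpha\hat F_n(A). \]
Since $\eta$ is arbitrary, $R_n/n\ge F\{A(\hat\alpha)\}-o(\rho_n)$. By \eqref{eq:U},
\[ V_n/n\le pF_0(\hat A)+3\eps_n\le\hat\alpha R_n/n+o(\rho_n). \]
Hence $(R_n-V_n)/n\ge\beta(\hat\alpha)-o(\rho_n)$, which gives $D_n\le(\hat p_n-p)/\rho_n+o(1)\le\kappa+o(1)$.
\end{proof}

\end{document}
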